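\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\Koz}{\mathsf{Koz}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\Tp}{\mathsf{Tp}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\pri}{\mathsf{pri}}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\dual}{\mathord{\sim}}
\newcommand{\res}{{\restriction}}
\newcommand{\toc}{\Rightarrow_{\mathsf c}}
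\newcommand{\tou}{\Rightarrow_{\mathsf u}}
\newcommand{\Rc}{\mathcal R_{\mathsf c}}
\newcommand{\Ru}{\mathcal R_{\mathsf u}}
\newcommand{\ap}[1]{\langle #1\rangle}

\title{Tableau Consequence with Lookahead:\\ Continuous Transport of Strategies in the Modal $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tableau consequence relation converts winning strategies for one formula of the modal $\mu$-calculus into winning strategies for another, without looking ahead. We ask when such a conversion exists if each move may depend on an arbitrary finite part of the model and of the given strategy.
For guarded formulas on finitely branching trees, we show that the existence of a continuous conversion is \EXP-complete and implies the existence of a computable one. The existence of a uniformly continuous conversion is also \EXP-complete; in that case exponential lookahead suffices, and it is sometimes necessary.
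The same procedure decides whether the accepting runs of one parity tree automaton can be mapped continuously to accepting runs of another. This extends the theory of delay games and buffered simulation from infinite words to infinite trees.
As an application, a guarded formula admits a continuous choice of winning strategies on all finitely branching trees exactly when it is derivable in Kozen's system with fixpoint-free identity axioms, cuts and induction invariants. Derivability of guarded formulas in this fragment is therefore \EXP-complete.
\end{abstract}

{\sloppy\noindent\textbf{Keywords:} modal $\mu$-calculus, tableau consequence, lookahead, continuous functions, parity tree automata, induction invariants.\par}

\section{Introduction}

\subsection{Background}

Walukiewicz~\cite{Walukiewicz00} introduced tableau consequence in order to prove the completeness of Kozen's axiomatisation $\Koz$~\cite{Kozen83}. In Tamura's reconstruction~\cite{Tamura26} it is a relation $\mathcal T_B\Rightarrow\mathcal T_C$ between canonical tableaux. Its semantic soundness comes from a \emph{transport} of strategies: on any model, a winning strategy for $B$ is turned, move by move, into one for $C$~\cite[Proposition~3.31]{Tamura26}.

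Timing matters in this definition. Tamura's clause (R-forth$^2$) lets the right tableau postpone its answer until the left one has taken two steps, and his positive-context lifting theorem uses this postponement~\cite[Remark~3.27]{Tamura26}. Even so, a decision at a world never depends on a later world. Many implications need more. To decide which disjunct of
\[
\mu y.(p\lor\Diamond y)\ \lor\ \mu z.(q\lor\Diamond z)
\]
holds, given a winning strategy for $\mu x.((p\lor q)\lor\Diamond x)$, one follows that strategy until it stops. This is an algorithm, but no bound on its lookahead exists. Other valid implications admit no algorithm at all.

We therefore ask: \emph{for which $B$ and $C$ can strategies be transported with finite lookahead, can this be decided, and how much lookahead is needed?} We write $B\toc C$ if there is a continuous transport, $B\tou C$ if there is a uniformly continuous one, and $B\Rightarrow_kC$ if there is one that looks $k$ levels ahead. Formulas are guarded, and models are finitely branching trees.

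\subsection{The reduction to a finite game}

We answer the question through a game with finitely many positions, the \emph{release game}, played by Builder and Pathfinder. Builder constructs a model with a strategy for $B$ in finite blocks, and tries to refute $C$ on it. He may end a block only after Pathfinder has released him. The game has two winning conditions, one for each kind of continuity. The argument consists of four claims.
\begin{enumerate}[(a)]
\item Every winning strategy can be made positional without lookahead. \hfill(Theorem~\ref{thm:positional})
\item The release games can be solved in exponential time. \hfill(Lemma~\ref{lem:solve})
\item If Builder wins, there is no transport of the relevant kind. \hfill(Theorem~\ref{thm:builder})
\item If Pathfinder wins, there is a computable one. \hfill(Theorem~\ref{thm:pathfinder})
\end{enumerate}
Claim~(a) allows a finite automaton to monitor the inputs. The main difficulty lies in Claim~(d). On words, a block is summarised by its transition profile, an element of a finite monoid. A block of a tree has arbitrarily many holes, with independent continuations, and a decision in the block may depend on all of them. We do not summarise blocks. Pathfinder's strategy, although it follows only one branch, is used to determine both where blocks end and how they should be entered.

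\subsection{Related work}

On infinite words, lookahead is well understood. Hosch and Landweber~\cite{HoschLandweber72} decided the solvability of regular games with bounded delay. Holtmann, Kaiser and Thomas~\cite{HKT12} showed that continuous strategies reduce to bounded lookahead, and Klein and Zimmermann~\cite{KleinZimmermann16} proved \EXP-completeness and exponential bounds on the lookahead. Unbounded waiting becomes useful when the input is promised to satisfy an acceptance condition. This case was solved by Hutagalung, Lange and Lozes~\cite{HLL14} for simulation between B\"uchi automata, and by Filiot and Winter~\cite{FiliotWinter21} for deterministic rational specifications. These are the closest earlier results. We take two ideas from them: one answers a block only after seeing the next, and one may wait forever on an input that breaks its promise.

For trees, the guidance relation of Colcombet and L\"oding~\cite{ColcombetLoeding08} transforms runs without lookahead. Almeida, Hol\'{\i}k and Mayr~\cite{AHM16} use simulations with a fixed lookahead on finite trees. L\"oding and Winter~\cite{LoedingWinter14} synthesise top-down transducers with unbounded delay on finite trees; while such a transducer waits, it reads a single path. We know of no earlier decision procedure for unbounded lookahead into all branches of an infinite tree.

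Afshari, Leigh and Men\'endez Turata~\cite{ALM25} suggest that tableau consequence, like the consequence game of Enqvist, Seifan and Venema~\cite{ESV18}, is a form of constructive implication. Continuous transport is a computational reading of that suggestion. Otto~\cite{Otto99} decided whether a formula has a fixpoint-free equivalent, and Jung and Ko{\l}odziejski~\cite{JungKolodziejski24} whether two formulas have a fixpoint-free separator. Section~\ref{sec:invariants} concerns fixpoint-free \emph{invariants}, where the unknown formula occurs on both sides of an implication.

\subsection{Contributions}

Let $B$ and $C$ be clean guarded formulas of total size $n$. Table~\ref{tab:comparison} compares our setting with earlier ones.

\paragraph{Deciding continuous transport.}
Both $B\toc C$ and $B\tou C$ are \EXP-complete. The first implies that a computable transport exists. The second implies $B\Rightarrow_kC$ for some $k\le2^{n^{O(1)}}$, and exponential lookahead is sometimes necessary (Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}). The two relations are distinct and lie strictly between tableau consequence and semantic consequence.

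\paragraph{Runs of tree automata.}
The upper bounds also hold for maps between the accepting runs of two nondeterministic parity automata on infinite binary trees (Corollary~\ref{cor:automata}).

\paragraph{Fixpoint-free invariants.}
We have $\top\toc C$ iff $C$ has a derivation in Kozen's system whose identity axioms, cut formulas and invariants are fixpoint-free (Theorem~\ref{thm:invariants}). This decides that fragment on guarded formulas and bounds the modal depth of the invariants.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}p{2.6cm}p{3.8cm}p{3.6cm}p{4.2cm}@{}}
\toprule
\textbf{Aspect} & \textbf{Delay and buffer games} \cite{HKT12,KleinZimmermann16,HLL14,FiliotWinter21} & \textbf{Tree transducers} \cite{LoedingWinter14} & \textbf{Present paper}\\
\midrule
Inputs & Infinite words & Finite ranked trees & Finitely branching trees, possibly infinite\\
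Lookahead reads & A longer prefix & One path & All branches\\
Finite reduction & Transition profiles & Game along a path & Release game\\
\bottomrule
\end{tabular}
\caption{Settings in which unbounded lookahead is decided.}
\label{tab:comparison}
\end{table}

\paragraph{Reading guide and sources.}
Section~\ref{sec:transports} defines transports and proves Claim~(a). Section~\ref{sec:game} introduces the release game, Section~\ref{sec:correctness} proves it correct, and Sections~\ref{sec:deciding} and~\ref{sec:invariants} draw the consequences. The standard results that we quote are listed in Section~\ref{sec:facts}. Tableaux occur only in Section~\ref{sec:tableau}, on which nothing later depends.

\section{Preliminaries}

\subsection{Notation}

Trees are ordered and finitely branching, and may have leaves. The depth of a node $v$ is $|v|$, and the root has depth $0$. A bounded infinite sequence of natural numbers is \emph{even} if the largest number occurring infinitely often is even, and \emph{odd} otherwise. As in~\cite{Tamura26}, even sequences favour the refuting player.

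\subsection{Formulas and evaluation games}

Formulas are built from the literals $\top,\bot,p,\neg p$ by $\lor,\land,\Diamond,\Box,\mu x,\nu x$, where bound variables occur only positively. The De Morgan dual of $\varphi$ is $\dual\varphi$, and $\nabla\Psi$ abbreviates $\bigwedge_{\psi\in\Psi}\Diamond\psi\land\Box\bigvee\Psi$. The \emph{size} of $\varphi$ is the cardinality of its set $\Sub(\varphi)$ of subformulas.

A formula is \emph{clean} if no variable is both free and bound and every bound variable $x$ has a unique defining subformula $\eta x.\varphi_x$. It is \emph{guarded} if moreover each occurrence of $x$ in $\varphi_x$ lies under a modality of $\varphi_x$. Formulas are clean and guarded, except those inside the derivations of Section~\ref{sec:invariants}. A \emph{tree model} is a tree with a valuation of the finitely many free letters under consideration.

The \emph{evaluation game} of $\varphi$ on a model has positions $(\psi,v)$ with $\psi\in\Sub(\varphi)$. On a tree it starts with $\varphi$ at the root. Player $\exists$ chooses at disjunctions and diamonds, and $\forall$ at conjunctions and boxes. From $\eta x.\varphi_x$ and from $x$ the play moves to $\varphi_x$. A literal over the free letters ends the play, and $\exists$ wins iff it is true. A player who has to choose a successor and finds none loses.

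If $\varphi$ has size $n$, we fix priorities $\Omega:\Sub(\varphi)\to\{0,\dots,d\}$ with $d\le2n+1$. They are non-zero exactly at bound variables, even at $\mu$-variables, odd at $\nu$-variables, and larger at outer variables. An infinite play is won by $\exists$ iff its sequence of priorities is odd.

\subsection{Standard facts}\label{sec:facts}

\begin{enumerate}[({F}1)]
\item A formula holds iff $\exists$ wins its evaluation game. Every satisfiable formula has a finite model, and hence a tree model~\cite{GTW02}.
\item For a guarded formula, the moves that do not change the node form an acyclic graph on $\Sub(\varphi)$~\cite[Lemma~3.14]{Tamura26}.
\item A B\"uchi word automaton with $m$ states can be converted into a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities, in time polynomial in this bound and the size of the alphabet~\cite{Piterman07}.
\item Consider a game on an arena of size $s$ with $c$ colours, in which the winner of an infinite play depends only on the set of colours seen infinitely often, through a test taking time $2^{O(c)}$. One player has a winning strategy with $2^{O(c\log c)}$ memory states, and it can be found in time $(s\cdot c!)^{O(c)}$. This follows from the reduction to parity games by latest appearance records~\cite{GurevichHarrington82,GTW02}.
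\item Satisfiability of formulas $\gamma\land\nu x.(\theta\land\Box x)$, with $\gamma,\theta$ fixpoint-free and not containing $x$, is \EXP-hard~\cite{FischerLadner79,BRV01}.
\end{enumerate}

\section{Witnesses and transports}\label{sec:transports}

\subsection{Transports}

\begin{definition}[Witnesses]
A \emph{witness} for $\varphi$ is a pair $w=(\mathbb S,\sigma)$ of a tree model and a winning strategy of $\exists$ in the evaluation game of $\varphi$ on $\mathbb S$. The strategy may depend on the history, and it is defined on every finite play after which $\exists$ can move. The \emph{truncation} $w\res i$ records the valuation and the number of children of each node of depth less than $i$, and the values of $\sigma$ on the plays ending at these nodes.
\end{definition}

By (F2), truncations are finite objects. When we describe a strategy, all moves left unspecified are the first available ones in a fixed order.

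\begin{definition}[Transports]\label{def:transport}
A \emph{transport} from $B$ to $C$ is a map $F$ that sends every witness for $B$ to a witness for $C$ with the same model. It is \emph{continuous} if for every witness $w$ and every $i$ there is $m\ge i$ such that
\[
w'\res m=w\res m\quad\Longrightarrow\quad F(w')\res i=F(w)\res i
\]
for all witnesses $w'$ for $B$. It is \emph{uniformly continuous} if $m$ can be chosen to depend only on $i$, and it has \emph{lookahead $k$} if one can take $m=i+k$. It is \emph{computable} if some algorithm, given $i$ and access to the truncations of a witness $w$, halts with output $F(w)\res i$. We write $B\toc C$, $B\tou C$ and $B\Rightarrow_kC$ if there is a transport that is, respectively, continuous, uniformly continuous, or of lookahead $k$.
\end{definition}

Computable transports are continuous. By (F1), the existence of any transport is equivalent to $B\models C$. A witness for $\top$ is just a tree model.

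\begin{lemma}[Finite search]\label{lem:search}
If $C$ contains no $\nu$ and $B\models C$, then $B\toc C$.
\end{lemma}

\begin{proof}
Let $(\mathbb S,\sigma)$ be a witness for $B$. A winning strategy for $C$ on $\mathbb S$ admits no infinite play. By K\"onig's lemma, there is a least $m$ such that $\exists$ can win without reaching depth $m$. Output the first strategy that does so. Both $m$ and the choice of this strategy depend only on $\mathbb S\res m$.
\end{proof}

\begin{example}[Two separations]\label{ex:separations}
(1) Let $B=\mu x.((p\lor q)\lor\Diamond x)$ and $C=\mu y.(p\lor\Diamond y)\lor\mu z.(q\lor\Diamond z)$. Then $B\toc C$ by Lemma~\ref{lem:search}. Take two chains ending at depth $m$, in which the only true letter is $p$, respectively $q$, at the last node. They carry witnesses for $B$ with equal truncations at $m$, but require different first moves for $C$. Hence $B\tou C$ fails.

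(2) The formula $C=\nu y.(p\lor(\neg q\land\Box y))\lor\nu z.(\neg p\land(q\lor\Diamond z))$ is valid, since the dual of the first disjunct implies the second. On the infinite chain where no letter holds, a continuous transport chooses a disjunct after seeing finitely many levels. A later $q$ falsifies the first disjunct, and a later $p$ the second. Hence $\top\toc C$ fails.
\end{example}

\subsection{Positional witnesses without lookahead}

The usual way of making a strategy positional compares histories by ordinal signatures, which depend on the future. We compare them by their past. At odd priorities we prefer the history whose last visit is oldest, in the spirit of the older-wins rule of~\cite{Tamura26}. At even priorities we use the lexicographic preference familiar from B\"uchi determinisation~\cite{MullerSchupp95,KaehlerWilke08}.

Define total preorders $\le_j$ on words of equal length over $\{0,\dots,j\}$. The order $\le_0$ is equality. For $j>0$ write $u=u'u''$, where $u''$ is the longest suffix without the letter $j$. The \emph{key} of $u$ is $|u''|$ if $j$ is odd. If $j$ is even, it is the $0/1$-word marking the occurrences of $j$, and such keys are ordered lexicographically. Equal keys imply that the suffixes have equal length. Put $u\le_jv$ if $u$ has the smaller key, or if the keys agree and $u''\le_{j-1}v''$.

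\begin{lemma}[Limits of preferred histories]\label{lem:order}
Let $u_i$ and $s_i$ be words over $\{0,\dots,j\}$, with $s_i$ non-empty and $u_is_i\le_ju_{i+1}$ for all $i$. If $s_0s_1\cdots$ is even, then so is every infinite word that is the limit of a subsequence of $(u_i)$.
\end{lemma}

\begin{proof}
We use induction on $j$; the case $j=0$ is trivial.

If $j$ is odd, then $j$ does not occur in $s_i$ for large $i$. From then on $|u_i'|$ does not increase, so it is eventually constant.

Let $j>0$ be even. For every $m$, the prefixes of length $m$ of the keys of the $u_i$ are eventually defined and lexicographically non-decreasing. So the keys converge to some $\lambda\in\{0,1\}^\omega$, and each key is at most the corresponding prefix of $\lambda$. The word $\lambda$ marks the occurrences of $j$ in every limit. If it has infinitely many ones, we are done. Otherwise write $\lambda=\lambda_00^\omega$ with $\lambda_0$ shortest. For large $i$ the keys of $u_i$ and $u_is_i$ begin with $\lambda_0$ and do not exceed the corresponding prefixes of $\lambda$, so they belong to $\lambda_00^*$.

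In both remaining cases, for large $i$ the word $s_i$ avoids $j$, the length $|u_i'|$ is constant, and $u_is_i$ and $u_{i+1}$ have equal keys. Thus $u_i''s_i\le_{j-1}u''_{i+1}$. Every limit of a subsequence of $(u_i)$ has a limit of a subsequence of $(u_i'')$ as a suffix, and the induction hypothesis applies.
\end{proof}

\begin{theorem}[Positional witnesses; Claim (a)]\label{thm:positional}
For every $\varphi$ there is a computable transport from $\varphi$ to $\varphi$ with lookahead $0$ whose output strategies are positional.
\end{theorem}

\begin{proof}
Number the subformulas $\psi_0,\dots,\psi_{n-1}$ in a topological order of the graph in (F2), and give $(\psi_j,v)$ the \emph{time} $n|v|+j$. Every move increases the time. The \emph{word} of a play lists, for each time up to its end, the priority of the position visited at that time, or $0$ if there is none.

Let $(\mathbb S,\sigma)$ be a witness. Call a position $y$ \emph{reached} if some finite play consistent with $\sigma$ ends in $y$. There are finitely many such plays. Let $h_y$ be the first one whose word is $\le_d$-maximal, and put $f(y):=\sigma(h_y)$ if $\exists$ moves at $y$. The values of $f$ at depths less than $i$ are computed from $(\mathbb S,\sigma)\res i$.

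Let $y_0y_1\cdots$ be a play consistent with $f$. By induction each $y_i$ is reached, since $h_{y_i}y_{i+1}$ is consistent with $\sigma$. So $\exists$ does not lose this play if it is finite. Suppose that it is infinite and even. The words $u_i$ of $h_{y_i}$ satisfy $u_is_i\le_du_{i+1}$, where $s_i\in0^*\Omega(y_{i+1})$. By K\"onig's lemma, a subsequence of the $h_{y_i}$ converges to an infinite play consistent with $\sigma$. That play is even by Lemma~\ref{lem:order}, although $\sigma$ is winning.
\end{proof}

\subsection{Tableau consequence}\label{sec:tableau}

In this subsection we use the terminology of~\cite[Section~3]{Tamura26}.

\begin{proposition}\label{prop:tableau}
If $B$ and $C$ are in $\nabla$-form and $\mathcal T_B\Rightarrow\mathcal T_C$, then $B\Rightarrow_0C$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:positional} we may assume that the given strategy $f$ is positional. We compose three constructions from~\cite{Tamura26}. The answer to a box challenge with successor $v$ counts as a move at $v$.

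The first half of the proof of~\cite[Theorem~3.12]{Tamura26} turns $f$ into a winning strategy of the model player for $\mathcal T_B$. Of the winning region it uses only that $f$ wins from it and that it is closed under the moves of $f$ and of $\forall$. So it applies to the set of positions reached by $f$. Each resulting move at $v$ is read off from the values of $f$ at $v$.

Next, fix witnesses for the existential clauses of the consequence relation. The proof of~\cite[Proposition~3.31]{Tamura26} then gives a winning strategy for $\mathcal T_C$ whose moves at $v$ depend only on simulated moves at $v$ and its ancestors.

Finally, $\exists$ plays the evaluation game of $C$ alongside a tableau play consistent with this strategy, as in the second half of the proof of~\cite[Theorem~3.12]{Tamura26}. She resolves disjunctions by a choice function realising the selected modal child. At a diamond $\Diamond\theta$ of $\nabla\Psi_k$ she challenges the $(k,\theta)$-child and copies the answer. When $\forall$ moves from $\Box\bigvee\Psi_k$ to $v$, she issues that box challenge. If the answer is a $(k,\theta)$-child, she moves along the disjunction to $\theta$; otherwise $\bigvee\Psi_k$ is already in the new label. She loses no finite play, because the model player does not. An infinite play realises a trace on a branch without $\mu$-traces, so she wins it too.
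\end{proof}

The converse fails: $\top\Rightarrow_0p\lor\neg p$, whereas clause (R-loc) excludes a consequence relation. Together with Example~\ref{ex:separations}, this shows that each of the implications
\[
\mathcal T_B\Rightarrow\mathcal T_C\quad\Longrightarrow\quad B\tou C\quad\Longrightarrow\quad B\toc C\quad\Longrightarrow\quad B\models C
\]
is strict.

\section{The release game}\label{sec:game}

\subsection{Transport problems}

We use a formulation that covers both formulas and tree automata.

\begin{definition}[Transport problems]\label{def:problem}
A \emph{transport problem} $\Pi$ consists of the following data.
\begin{enumerate}
\item A set of \emph{tiles} $\ell$, each with an arity $r(\ell)\in\mathbb N$. In a \emph{tiled tree}, a node labelled $\ell$ has $r(\ell)$ children. The truncation $t\res i$ retains the tiles at depths less than $i$.
\item A \emph{monitor}: a finite set $A$, a state $a_0\in A$, priorities $\pri:A\to\mathbb N$, and a partial map $\Delta$ with $\Delta(a,\ell)\in A^{r(\ell)}$. Started in $a$, it assigns states to the nodes of a tiled tree, from parents to children. We let $L_a$ be the set of trees on which $\Delta$ is defined at every node and the priorities along every infinite branch form an odd sequence.
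\item A \emph{target}: a finite set $Q$, a state $q_0\in Q$, a number $d$, and for all $q$ and $\ell$ a finite game $\delta(q,\ell)$ between $\exists$ and $\forall$. Each play of $\delta(q,\ell)$ ends in a win for one player or in an \emph{exit} $(j,q',p)$, with $1\le j\le r(\ell)$, $q'\in Q$ and $p\le d$.
\end{enumerate}
The game $\mathcal G(t)$ starts in state $q_0$ at the root of $t$. In state $q$ at a node with tile $\ell$, the players play $\delta(q,\ell)$. An exit $(j,q',p)$ has priority $p$ and leads to state $q'$ at the $j$th child. An infinite play is won by $\exists$ iff its priorities form an odd sequence.

A \emph{solution} of $\Pi$ assigns to each $t\in L_{a_0}$ a winning strategy $F(t)$ of $\exists$ in $\mathcal G(t)$. We write $F(t)\res i$ for its moves at depths less than $i$, and apply the terms of Definition~\ref{def:transport} to solutions.
\end{definition}

A tile $\ell$ is \emph{admissible} at $a$ if $\Delta(a,\ell)=(a_1,\dots,a_r)$ is defined and every $L_{a_j}$ is non-empty. All tiles of a tree in $L_a$ are admissible at their states.

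\begin{construction}[The problem $\Pi(B,C)$]\label{con:problem}
Let $B$ and $C$ have total size $n$. A tile consists of a valuation, an arity $r$, a choice $c$ of a disjunct for each disjunction in $\Sub(B)$ and, if $r>0$, a map $g$ from the diamond formulas of $\Sub(B)$ to $\{1,\dots,r\}$. A tiled tree is thus a tree model with a positional strategy for $B$.

The step to the $j$th child is described by the letter $(c,g^{-1}(j))$. Reading these letters, a B\"uchi automaton with $O(n^2)$ states can guess an even play that follows the branch and is consistent with the strategy. Determinise it by (F3), so that its run is even iff such a play exists. A monitor state consists of a state of this automaton and the set of formulas with which consistent plays enter the node. We leave $\Delta(a,\ell)$ undefined iff one of these plays can be lost by $\exists$ at the node. The state of the $j$th child depends only on $a$, $c$ and $g^{-1}(j)$. Then $L_{a_0}$ is the set of tiled trees whose strategy is winning. The monitor has $2^{n^{O(1)}}$ states and $n^{O(1)}$ priorities.

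For the target, take $Q=\Sub(C)$ and $q_0=C$. The game $\delta(\psi,\ell)$ is the part of the evaluation game that is played from $\psi$ at one node, and it is finite by (F2). An exit carries the largest priority seen at that node. So $\mathcal G(t)$ is the evaluation game of $C$.
\end{construction}

\begin{lemma}\label{lem:reduction}
There is a transport from $B$ to $C$ with a given combination of the properties in Definition~\ref{def:transport} iff $\Pi(B,C)$ has a solution with the same properties.
\end{lemma}

\begin{proof}
In one direction, restrict the transport to positional witnesses. In the other, compose the solution with the map of Theorem~\ref{thm:positional}.
\end{proof}

\subsection{Blocks and markings}

A \emph{block} is a finite tiled tree in which some leaves other than the root are untiled \emph{holes}. For $m\ge1$ we regard $t\res m$ as a block whose holes are the nodes of depth $m$.

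The set of \emph{entries} is $E:=Q\times\{0,\dots,d\}$. A play in a block \emph{from} $e=(q,p)$ starts in state $q$ at its root. It \emph{leaves through} $(h,(q',p'))$ if it arrives at the hole $h$ in state $q'$ and $p'$ is the largest priority it has met in the block. The component $p$ of $e$ refers to the preceding block and does not affect the play.

\begin{definition}[Markings]
Subsets $X_1,\dots,X_{r(\ell)}$ of $E$ \emph{cover} $X\subseteq E$ at $\ell$ if, for every $(q,p)\in X$, player $\forall$ can force in $\delta(q,\ell)$ a win or an exit $(j,q',p')$ with $(q',\max(p,p'))\in X_j$.

A \emph{marking} of a block from $(q,p)$ assigns a set $X(v)\subseteq E$ to each node and hole. The root receives $\{(q,0)\}$, and the set at each tiled node is covered by the sets at its children.
\end{definition}

\begin{lemma}[Markings and strategies]\label{lem:markings}
Let $K$ be a block and $e$ an entry.
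\begin{enumerate}
\item If $X$ is a marking of $K$ from $e$, then $\forall$ can force the play from $e$ to be won by him inside $K$ or to leave through some $(h,e')$ with $e'\in X(h)$.
\item Let $Y$ be a set of pairs $(h,e')$. Either $\exists$ can force the play from $e$ to be won by her inside $K$ or to leave through $Y$, or there is a marking $X$ from $e$ such that $(h,e')\notin Y$ whenever $e'\in X(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), concatenate the strategies given by the covering condition. For (2), the game in $K$ is finite and hence determined. If $\exists$ cannot achieve her aim, then $\forall$ can force a win or a departure outside $Y$. For $v$ other than the root, let $X(v)$ contain those $(q,p)$ for which he can still do so on arriving at $v$ in state $q$, with $p$ the largest priority met so far. These sets form a marking as required.
\end{proof}

\subsection{The game}

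The following game refines the emptiness game for tree automata~\cite{GurevichHarrington82,GTW02}. Builder has to present a block before he knows its entry, because $\exists$ inspects the block before she plays in the preceding one. He therefore maintains one marking for each possible entry. He learns the actual entry when the block ends, in time to choose the next block.

For $D\subseteq E$, let $I_D$ be the map $(q,p)\mapsto\{(q,0)\}$ with domain $D$.

\begin{definition}[Release games]\label{def:release}
A position is a triple $(a,H,b)$ consisting of a monitor state, a map $H:D\to\mathcal P(E)$ with $\emptyset\ne D\subseteq E$, and a flag $b\in\{0,1\}$. The initial position is $(a_0,I_{\{(q_0,0)\}},0)$. In each round Builder makes one of two kinds of move.
\begin{description}
\item[(Extend)] He chooses a tile $\ell$ admissible at $a$, say with $\Delta(a,\ell)=(a_1,\dots,a_r)$, and maps $H_1,\dots,H_r:D\to\mathcal P(E)$ such that $H_1(e),\dots,H_r(e)$ cover $H(e)$ at $\ell$ for every $e\in D$. Pathfinder chooses $j\in\{1,\dots,r\}$ and a flag $b'\ge b$. The next position is $(a_j,H_j,b')$. If $b'>b$, she \emph{releases} him.
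\item[(Cut)] This move requires $b=1$. Pathfinder chooses $e=(q,p)\in D$ with $H(e)\neq\emptyset$. The round \emph{emits} $p$, and the next position is $(a,I_{H(e)},0)$.
\end{description}
A player who cannot move loses. For an infinite play consider the following conditions.
\begin{description}
\item[(M)] The priorities of the monitor states form an odd sequence.
\item[(W)] From some round on, the flag is $0$.
\item[(E)] There are infinitely many cuts, and the emitted priorities form an even sequence.
\end{description}
In the game $\Rc(\Pi)$, Builder wins iff (M) holds together with (W) or (E). In the game $\Ru(\Pi)$, he wins iff (W) holds, or both (M) and (E) hold.
\end{definition}

For a finite-memory strategy of Pathfinder, a \emph{configuration} is a position together with a memory state. Her answer and the next configuration are determined by the current configuration and Builder's move.

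\begin{lemma}[Solving the games; Claim (b)]\label{lem:solve}
Both release games of $\Pi(B,C)$ are determined, and their winners can be found in time $2^{n^{O(1)}}$. If Pathfinder wins, she has a computable winning strategy with $2^{n^{O(1)}}$ configurations.
\end{lemma}

\begin{proof}
Deleting children outside the range of $g$ from a tile affects neither the definedness of $\Delta$ nor the states of the remaining children. So non-emptiness of $L_a$ is decided by the usual parity game on $A$, with tiles of arity at most $n$. This takes exponential time and decides admissibility.

Call an extension move \emph{small} if its arity is at most $n+|E|^2$. Given any extension move, keep the children in the range of $g$. For each $e\in D$ and $e'\in E$, keep also the first child $j$ with $e'\in H_j(e)$, if there is one. Delete all other children. The covering condition survives: at a box $\forall$ can redirect his move to a kept child, and at a diamond $\exists$ only loses options. The result is a small move, all of whose successor positions are successors of the original move.

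The game restricted to small extension moves and cuts has size $2^{n^{O(1)}}$. Colour each round with its monitor priority, its flag and its emitted priority, if any. There are $n^{O(1)}$ colours, so (F4) applies. A winning strategy for Builder in the restricted game also wins the full game. A winning strategy for Pathfinder extends to the full game by answering the small move obtained above.
\end{proof}

\section{From the release game to transports}\label{sec:correctness}

Throughout this section $\Pi$ is an arbitrary transport problem.

\subsection{When Builder wins}

\begin{theorem}[Claim (c)]\label{thm:builder}
If Builder wins $\Rc(\Pi)$, then $\Pi$ has no continuous solution. If he wins $\Ru(\Pi)$, then it has no uniformly continuous solution.
\end{theorem}

\begin{proof}
Fix a winning strategy for Builder. Consider a finite play $\rho$, consistent with it, that is empty or ends with a cut. Let $(a,I_D,0)$ be its last position.

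The continuations of $\rho$ in which Pathfinder never releases form a tiled tree $t_\rho$: a node is a sequence of her choices of children, and its tile is Builder's next tile.

For $m\ge1$, form $K_{\rho,m}$ in the same way from the continuations in which she releases in the $m$th round, placing a hole wherever Builder cuts. An infinite branch would be a play satisfying neither (W) nor (E), so $K_{\rho,m}$ is a block by K\"onig's lemma. Its holes have depth at least $m$, and $K_{\rho,m}\res m=t_\rho\res m$. For each $e\in D$, the sets $H(e)$ along these continuations form a marking of $K_{\rho,m}$ from $e$.

\emph{The continuous case.} Here $t_\rho\in L_a$, because every infinite play won by Builder satisfies (M). Suppose that $F$ is a continuous solution. We construct trees $T_i\in L_{a_0}$, nodes $v_i$, plays $\rho_i$ as above, entries $e_i$, and finite plays $\pi_i$ of $\mathcal G(T_i)$ such that:
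\begin{itemize}
\item $\rho_i$ ends in $(a,I_D,0)$, where $a$ is the monitor state of $v_i$ and $e_i\in D$;
\item the subtree of $T_i$ at $v_i$ is $t_{\rho_i}$;
\item $\pi_i$ is consistent with $F(T_i)$ and ends on arrival at $v_i$, in the state of $e_i$.
\end{itemize}
Start with empty plays, $T_0=t_{\rho_0}$, the root $v_0$, and $e_0=(q_0,0)$.

At stage $i$, continuity gives $m_i\ge1$ such that, for all $T\in L_{a_0}$,
\begin{equation}\label{eq:freeze}
T\res(|v_i|+m_i)=T_i\res(|v_i|+m_i)\quad\Longrightarrow\quad\pi_i\text{ is consistent with }F(T).
\end{equation}
Let $K=K_{\rho_i,m_i}$, and let $X$ be its marking from $e_i$. For a hole $h$ with $X(h)\neq\emptyset$, let $\rho^h$ continue $\rho_i$ to $h$ and through the cut, with Pathfinder choosing $e_i$. Fill this hole with $t_{\rho^h}$. Fill each other hole with any tree accepted from its monitor state, which exists by admissibility. Obtain $T_{i+1}$ by placing the result at $v_i$.

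Then $T_{i+1}\in L_{a_0}$, and $\pi_i$ is consistent with $F(T_{i+1})$ by~\eqref{eq:freeze}. Continue $\pi_i$, with $\exists$ following $F(T_{i+1})$ and $\forall$ following Lemma~\ref{lem:markings}(1). Since her strategy is winning, he does not win inside $K$. So the play leaves through some $(h,e')$ with $e'\in X(h)$. Let $\pi_{i+1}$ be this play, and put $v_{i+1}=h$, $e_{i+1}=e'$ and $\rho_{i+1}=\rho^h$.

All changes after stage $i$ take place in the subtree at $v_i$, at distance at least $m_i$ from $v_i$. Hence the $T_i$ converge to a tree $T$ satisfying the premise of~\eqref{eq:freeze} for every $i$. The union of the $\rho_i$ has infinitely many cuts and is won by Builder, so it satisfies (M) and (E). By (M), the branch through the $v_i$ is odd for the monitor. Any other infinite branch of $T$ is, with its tiles, a branch of some $T_i$. Thus $T\in L_{a_0}$.

By~\eqref{eq:freeze}, the union $\pi$ of the $\pi_i$ is consistent with $F(T)$. The largest priority of $\pi$ between $v_i$ and $v_{i+1}$ is the second component of $e_{i+1}$. These components are the emitted priorities, apart from an initial $0$. By (E), $\pi$ is even, which contradicts the fact that $F(T)$ is winning.

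\emph{The uniform case.} Now $t_\rho$ need not belong to $L_a$. However, if $F$ is uniformly continuous, the number $m_i$ in~\eqref{eq:freeze} can be fixed in advance as a function $m(|v_i|)$ of the depth. Whenever the construction places $t_\rho$ at a node $v$, place instead a tree of $L_a$ with the same truncation at $m(|v|)$. Such a tree exists because Builder's tiles are admissible. The argument used only membership in $L_a$ and agreement with $K_{\rho,m(|v|)}$ on this truncation, so it gives the same contradiction.
\end{proof}

\subsection{When Pathfinder wins}

Fix a winning strategy of Pathfinder, in either game, with a finite number $N$ of configurations. A configuration $z$ is \emph{fresh} if it is initial, or occurs directly after a cut in some play consistent with this strategy. Its position has the form $(a_z,I_{D_z},0)$.

A \emph{block at $a$} is a truncation $t\res m$ with $t\in L_a$ and $m\ge1$. For a fresh $z$ and a block $K$ at $a_z$, a \emph{family} is a tuple $\vec X=(X_e)_{e\in D_z}$, where $X_e$ is a marking of $K$ from $e$. Starting from $z$, Builder can \emph{play along} $(K,\vec X)$: at each node he plays its tile and the markings of its children. Pathfinder's strategy is winning, so she is never stuck, and she leads the play to a hole.

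\begin{definition}[Ripe blocks]
A block $K$ at $a$ is \emph{ripe} if, for every fresh $z$ with $a_z=a$ and every family $\vec X$, the flag is $1$ when the play along $(K,\vec X)$ reaches a hole.
\end{definition}

\begin{lemma}[Ripening]\label{lem:ripe}
Every $t\in L_a$ has a ripe truncation. If the fixed strategy wins $\Ru(\Pi)$, then $t\res N$ is ripe.
\end{lemma}

\begin{proof}
Suppose that no truncation is ripe. Then for some fresh $z$ and infinitely many $m$ there is a family on $t\res m$ against which Pathfinder does not release. For each $m$ there are finitely many such families, and they are closed under restriction. K\"onig's lemma gives a compatible sequence of them, and hence an infinite play along a branch of $t$ without release. Preceded by a play leading to $z$, it satisfies (M) and (W). Builder wins such a play in either game, a contradiction.

For the second assertion, suppose that she does not release during $N$ rounds from $z$. Then a configuration with flag $0$ repeats. Builder can repeat the intervening moves forever, and he wins $\Ru(\Pi)$ by (W).
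\end{proof}

Let $K$ be a ripe block at $a_z$ and $\vec X$ a family. After playing along $(K,\vec X)$ to a hole $h$, Builder may cut. Pathfinder then chooses some $e\in D_z$, which leads to a fresh configuration $z'$. We call $(h,e,z')$ the \emph{outcome} of $\vec X$. Here $a_{z'}$ is the monitor state of $h$, and
\begin{equation}\label{eq:outcome}
D_{z'}=X_e(h).
\end{equation}

\begin{definition}[Good entries]
An entry $e\in D_z$ is \emph{good for $(K,z)$} if every marking of $K$ from $e$ is the $e$-component of a family whose outcome has the form $(h,e,z')$.
\end{definition}

\begin{lemma}[Existence of good entries]\label{lem:good}
For every fresh $z$ and every ripe block $K$ at $a_z$, some entry is good for $(K,z)$.
\end{lemma}

\begin{proof}
Otherwise choose, for each $e\in D_z$, a marking $X_e$ showing that $e$ is not good. These markings form a family. If its outcome is $(h,e,z')$, then $X_e$ does not show that $e$ is not good.
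\end{proof}

The next lemma is the point where lookahead is used. It combines the information about the blocks at all holes.

\begin{lemma}[Crossing a block]\label{lem:cross}
Let $K$ be ripe and $e$ good for $(K,z)$. For every hole $h$ of $K$, let $K_h$ be a ripe block at the monitor state of $h$. Let $Y$ be the set of pairs $(h,e')$ for which some family has an outcome $(h,e,z')$ such that $e'$ is good for $(K_h,z')$. Then $\exists$ can force the play from $e$ to be won by her inside $K$ or to leave through $Y$.
\end{lemma}

\begin{proof}
Otherwise Lemma~\ref{lem:markings}(2) gives a marking $X$ from $e$ that avoids $Y$. Since $e$ is good, $X$ is the $e$-component of a family with an outcome $(h,e,z')$. By Lemma~\ref{lem:good}, some $e'\in D_{z'}$ is good for $(K_h,z')$, so $(h,e')\in Y$. But $e'\in X(h)$ by~\eqref{eq:outcome}, a contradiction.
\end{proof}

\begin{theorem}[Claim (d)]\label{thm:pathfinder}
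If Pathfinder wins $\Rc(\Pi)$ with finite memory, then $\Pi$ has a continuous solution. If she wins $\Ru(\Pi)$ with $N$ configurations, then it has a solution with lookahead $2N$. In both cases the solution is computable, provided that her strategy and the data of $\Pi$ are.
\end{theorem}

\begin{proof}
Let $t\in L_{a_0}$. Divide $t$ into blocks by taking its least ripe truncation and proceeding recursively with the subtrees at the holes. This is possible by Lemma~\ref{lem:ripe}.

On entering a block $K$, player $\exists$ holds a fresh configuration $z$ such that her current entry $e$ is good for $(K,z)$. Initially $z$ is the initial configuration. Its only entry is $(q_0,0)$, which is therefore good by Lemma~\ref{lem:good}. In $K$ she follows the first strategy provided by Lemma~\ref{lem:cross}, applied to the blocks of $t$ at the holes of $K$. If the play leaves through $(h,e')\in Y$, she takes the first family witnessing this membership, with outcome $(h,e,z')$, and continues with $K_h$, $z'$ and $e'$.

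She loses no finite play. An infinite play crosses blocks $K_0,K_1,\dots$ with entries $e_0,e_1,\dots$. Concatenate the plays along the chosen families, each followed by its cut. The result is a play of the release game, consistent with Pathfinder's strategy, in which she chooses $e_0,e_1,\dots$ at the cuts. It follows a branch of $t$, so it satisfies (M). Since Pathfinder wins it, (E) fails, and the second components of the $e_i$ form an odd sequence. The second component of $e_{i+1}$ is the largest priority met in $K_i$. Hence $\exists$ wins the play of $\mathcal G(t)$.

Her moves in a block depend only on that block, the blocks crossed earlier, and the blocks at the holes of all these. Only finitely many blocks begin at depths less than $i$, so the solution is continuous. In the uniform case every block has depth at most $N$, so $t\res(i+2N)$ determines her moves at depths less than $i$.

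Finally, the set of fresh configurations is finite and fixed, and a block has finitely many markings. So ripeness, goodness and the strategies of Lemma~\ref{lem:cross} are found by finite search.
\end{proof}

\section{Deciding continuous transport}\label{sec:deciding}

\begin{theorem}[Main theorem]\label{thm:main}
Let $B$ and $C$ be clean guarded formulas of total size $n$.
\begin{enumerate}
\item $B\toc C$ iff there is a computable transport from $B$ to $C$, iff Pathfinder wins $\Rc(\Pi(B,C))$.
\item $B\tou C$ iff Pathfinder wins $\Ru(\Pi(B,C))$. In that case there is a computable transport with lookahead $2^{n^{O(1)}}$.
\item If $B$ contains no $\mu$, then $B\toc C$ iff $B\tou C$.
\item Both relations are \EXP-complete, and they remain so for $B=\top$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items (1) and (2), and the upper bound in (4), follow from Lemmas~\ref{lem:reduction} and~\ref{lem:solve} and Theorems~\ref{thm:builder} and~\ref{thm:pathfinder}. If $B$ contains no $\mu$, then no play for $B$ is even. So (M) always holds, the two release games coincide, and (3) follows.

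For hardness, let $C=\dual\gamma\lor\mu x.(\dual\theta\lor\Diamond x)$, with $\gamma$ and $\theta$ as in (F5). By (F1), Lemma~\ref{lem:search} and (3), each of $\top\toc C$ and $\top\tou C$ is equivalent to the validity of $C$. This in turn is equivalent to the unsatisfiability of $\gamma\land\nu x.(\theta\land\Box x)$.
\end{proof}

\begin{proposition}[Exponential lookahead]\label{prop:lower}
For $m\ge1$ there is a formula $C_m$ of size $O(m)$ such that $\top\tou C_m$, but $\top\Rightarrow_kC_m$ only if $k\ge2^m-1$.
\end{proposition}

\begin{proof}
We use a standard binary counter on $m$ letters. Let $\mathsf{zero}$ and $\mathsf{max}$ describe its least and greatest values. Let $\mathsf{inc}$ say that the node has a child and that every child has the next value modulo $2^m$. These formulas are fixpoint-free and, since the carry conditions are shared, have $O(m)$ distinct subformulas. For a further letter $p$, put
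\[
R_x(l):=\mu x.\bigl((\mathsf{max}\land l)\lor(\dual\mathsf{max}\land\dual\mathsf{inc})\lor\Diamond x\bigr),
\qquad
C_m:=\dual\mathsf{zero}\lor R_x(p)\lor R_y(\neg p).
\]
From a node of value $0$ one can reach a counting error or the greatest value. So $C_m$ is valid, and $\top\tou C_m$ by Lemma~\ref{lem:search} and Theorem~\ref{thm:main}(3).

Take two chains with values $0,\dots,2^m-1$ that differ only in $p$ at the last node. Their truncations at $2^m-1$ agree. On one the only true disjunct of $C_m$ is $R_x(p)$, and on the other it is $R_y(\neg p)$. Winning strategies must therefore differ at the root, which forces $1+k\ge2^m$.
\end{proof}

For the next statement, a run of a tree automaton labels each node with a transition, and so includes the input tree. Runs are truncated by depth.

\begin{corollary}[Parity tree automata]\label{cor:automata}
Let $\mathcal A$ and $\mathcal B$ be nondeterministic parity automata on infinite binary trees, of total size $n$. Consider maps that send each accepting run of $\mathcal A$ to an accepting run of $\mathcal B$ on the same tree. One can decide in time $2^{n^{O(1)}}$ whether there is a continuous such map, and whether there is a uniformly continuous one. In the first case there is a computable map, and in the second a map with lookahead $2^{n^{O(1)}}$.
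\end{corollary}

\begin{proof}
Shift the priorities so that odd sequences accept. Take the transitions of $\mathcal A$ as tiles and its states as monitor states. In $\delta(q,\ell)$, player $\exists$ chooses a transition of $\mathcal B$ from $q$ on the letter of $\ell$, and $\forall$ chooses a direction. Winning strategies in $\mathcal G(t)$ and accepting runs of $\mathcal B$ can be converted into each other level by level. Every tile has arity $2$, so the release games have exponential size and polynomially many colours. Apply (F4) and Theorems~\ref{thm:builder} and~\ref{thm:pathfinder}.
\end{proof}

\section{Fixpoint-free invariants}\label{sec:invariants}

\subsection{The fragment $\Koz_0$}

\begin{definition}[The calculus $\Koz_0$]
Sequents are finite sets of formulas, read disjunctively. The axioms are $\Gamma,\top$ and $\Gamma,p,\neg p$. The rules are weakening and
\[
\frac{\Gamma,\varphi,\psi}{\Gamma,\varphi\lor\psi}\ (\lor)
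\qquad
\frac{\Gamma,\varphi\qquad\Gamma,\psi}{\Gamma,\varphi\land\psi}\ (\land)
\qquad
\frac{\Gamma,\psi}{\Diamond\Gamma,\Box\psi}\ (\mathrm{Mod})
\qquad
\frac{\Gamma,\alpha(\mu x.\alpha)}{\Gamma,\mu x.\alpha}\ (\mu)
\]
\[
\frac{\dual\beta,\alpha(\beta)}{\dual\beta,\nu x.\alpha}\ (\mathrm{Ind})
\qquad
\frac{\Gamma,\beta\qquad\Gamma,\dual\beta}{\Gamma}\ (\mathrm{Cut}),
\]
where $\beta$ is fixpoint-free in the last two rules. In $(\mathrm{Ind})$, $\beta$ is the \emph{invariant}.
\end{definition}

Allowing arbitrary $\beta$, and identity axioms for arbitrary formulas, gives a one-sided presentation of $\Koz$. The fragment contains the usual complete sequent calculus for $\mathsf K$, so it derives every valid fixpoint-free sequent.

\begin{theorem}[Continuity and derivability]\label{thm:invariants}
A clean guarded formula $C$ of size $n$ is derivable in $\Koz_0$ iff $\top\toc C$. In that case it has a derivation whose invariants have modal depth $2^{n^{O(1)}}$. Derivability of clean guarded formulas in $\Koz_0$ is \EXP-complete.
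\end{theorem}

The proof occupies the next subsection. By Example~\ref{ex:separations}(2), the fragment misses even some valid formulas without $\mu$.

\subsection{Approximation by modal types}

Fix a finite set $P$ of letters. Put $\Tp_0=\mathcal P(P)$ and $\Tp_{l+1}=\mathcal P(P)\times\mathcal P(\Tp_l)$. The $0$-type of a node is its valuation. Its $(l+1)$-type $\tau$ consists of its valuation and the set $\suc(\tau)$ of the $l$-types of its children. An $(l+1)$-type determines an $l$-type, which it \emph{refines}. Sets of $l$-types correspond to fixpoint-free formulas of modal depth at most $l$, up to equivalence~\cite{BRV01}. They form a finite Boolean algebra $\mathbb B_l$, whose elements we treat also as formulas.

Let $l\ge1$. For fixpoint-free $\gamma$, let $\lfloor\gamma\rfloor_l$ be the greatest element of $\mathbb B_l$ that entails $\gamma$. Interpret each formula $\psi$ by an element $\ap\psi_l^\epsilon\in\mathbb B_l$, where $\epsilon$ assigns elements of $\mathbb B_l$ to the fixpoint variables. Literals, Boolean connectives and fixpoints are evaluated in $\mathbb B_l$, and
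\[
\ap{\Diamond\psi}_l^\epsilon:=\lfloor\Diamond\ap\psi_l^\epsilon\rfloor_l,
\qquad
\ap{\Box\psi}_l^\epsilon:=\lfloor\Box\ap\psi_l^\epsilon\rfloor_l .
\]
This is the usual best under-approximation of the modalities in abstract model checking~\cite{ShohamGrumberg04}.

In a tree of type $\tau\in\Tp_l$, the type of each child can be refined independently and arbitrarily. Hence $\tau\in\lfloor\Diamond U\rfloor_l$ iff some member of $\suc(\tau)$ has all its refinements in $U$, and $\tau\in\lfloor\Box U\rfloor_l$ iff every member does.

Define the \emph{type game} on $\Sub(C)\times\Tp_l$ like the evaluation game, except at modalities. There the usual player chooses a member of $\suc(\tau)$, after which $\forall$ chooses one of its refinements in $\Tp_l$. Then $\tau\in\ap C_l$ iff $\exists$ wins from $(C,\tau)$. This is (F1), applied to the bipartite model on $\Tp_l$ and $\Tp_{l-1}$ and to the formula obtained from $C$ by inserting $\Box$ after every modality.

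\begin{lemma}[Lookahead and types]\label{lem:types}
\leavevmode
\begin{enumerate}
\item If $P\supseteq\Free(C)$ and $\ap C_l\equiv\top$, then $\top\Rightarrow_lC$.
\item If $P=\Free(C)$ and $\top\Rightarrow_kC$, then $\ap C_{k+1}\equiv\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Regard the letters outside $\Free(C)$ as false. Player $\exists$ follows a winning strategy in the type game, using the actual $l$-types of the nodes visited. At a diamond she moves to the first child of the prescribed $(l-1)$-type. The types of the nodes of depth less than $i$ are determined by $\mathbb S\res(i+l)$.

(2) Put $l=k+1$ and $M=|\Tp_l|$. We need trees with enough duplicate children to realise any later refinement. Call a tree of height at most $h$ \emph{$(h,j)$-ample} if $h=0$, or if every $(h-1)$-type occurring among the children of its root occurs at least $M^j$ times and all child subtrees are $(h-1,j+1)$-ample. By duplicating subtrees, every $l$-type is realised by an $(l,0)$-ample tree.

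For $h<l$, an $(h,j+1)$-ample tree can be extended, by adding nodes of depth $h+1$, to an $(h+1,j)$-ample tree of any type $\tau$ that refines its $h$-type. We show this by induction on $h$. If $h=0$, add $M^j$ children for each member of $\suc(\tau)$. Otherwise each occurring child type has at least $M^{j+1}$ representatives, and between $1$ and $M$ refinements in $\suc(\tau)$. Distribute its representatives among these refinements, at least $M^j$ to each, and extend the child subtrees by the induction hypothesis.

Now let $F$ have lookahead $k$, and suppose that $\forall$ wins the type game from $(C,\tau_0)$. We build a tree, an evaluation play on it, and a play of the type game consistent with his strategy. At stage $i$ the tree $\mathbb S_i$ has height at most $i+l$. The play has arrived at a node $v_i$ of depth $i$, whose subtree is $(l,0)$-ample and has the current type $\tau_i$.

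At $v_i$, let $\exists$ follow $F(\mathbb S_i)$ and let $\forall$ follow his strategy in the type game. A choice of a child corresponds to the choice of its $(l-1)$-type. If the play moves to a child $v_{i+1}$, his strategy selects a refinement $\tau_{i+1}$. The subtree at $v_{i+1}$ is $(l-1,1)$-ample, so it extends to an $(l,0)$-ample tree of type $\tau_{i+1}$. This defines $\mathbb S_{i+1}$.

Let $\mathbb S$ be the union of the $\mathbb S_i$. After stage $i$ only nodes of depth greater than $i+l$ are added. So $\mathbb S\res(i+1+k)=\mathbb S_i\res(i+1+k)$, and $F(\mathbb S)$ agrees with $F(\mathbb S_i)$ at $v_i$. The evaluation play is therefore consistent with $F(\mathbb S)$. It has the same winner as the play of the type game, namely $\forall$, a contradiction.
\end{proof}

\begin{lemma}[Derivations and types]\label{lem:derivations}
\leavevmode
\begin{enumerate}
\item If $\ap C_l\equiv\top$, then $C$ is derivable in $\Koz_0$ with invariants from $\mathbb B_l$.
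\item If $C$ is derivable in $\Koz_0$, then $\ap C_l\equiv\top$ for some $P\supseteq\Free(C)$ and some $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $\beta\vdash\varphi$ if $\Koz_0$ derives $\dual\beta,\varphi$ with invariants from $\mathbb B_l$. By completeness for $\mathsf K$ and $(\mathrm{Cut})$, a fixpoint-free $\beta$ can here be replaced by any fixpoint-free formula that entails it. We show by induction on $\psi\in\Sub(C)$ that
\[
\ap\psi_l^\epsilon\vdash\psi\theta
\]
whenever $\theta$ substitutes, for each fixpoint variable $x$ free in $\psi$, a formula over $P$ with $\epsilon(x)\vdash\theta(x)$.

Literals, variables and Boolean connectives are immediate. For modalities, apply $(\mathrm{Mod})$ and use $\lfloor\gamma\rfloor_l\models\gamma$.

For $\psi=\mu x.\alpha$, let $\beta_0=\bot$ and $\beta_{i+1}=\ap\alpha_l^{\epsilon[x\mapsto\beta_i]}$. We have $\beta_0\vdash\psi\theta$. If $\beta_i\vdash\psi\theta$, the induction hypothesis for $\alpha$ with $\theta(x):=\psi\theta$, followed by $(\mu)$, gives $\beta_{i+1}\vdash\psi\theta$. Since $\mathbb B_l$ is finite, some $\beta_i$ is $\ap\psi_l^\epsilon$.

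For $\psi=\nu x.\alpha$, put $\beta=\ap\psi_l^\epsilon$. The induction hypothesis with $\epsilon(x):=\theta(x):=\beta$ gives the premise of $(\mathrm{Ind})$ with invariant $\beta$.

Thus $\top\vdash C$, and a cut on $\top$ derives $C$.

(2) Let $P$ contain all letters that are free in the derivation. We use three observations. The interpretation commutes with substitution. If $\beta$ is fixpoint-free of modal depth at most $l$, then $\ap\beta_l\equiv\beta$. Finally, $\ap\psi_l^\epsilon\models\ap\psi_{l+1}^{\epsilon'}$ whenever $\epsilon(x)\models\epsilon'(x)$ for all $x$. The last observation follows by induction on $\psi$. For $\mu$ one compares approximants. For $\nu$, the greatest fixpoint at level $l$ is a postfixpoint at level $l+1$.

We claim that for each sequent $\Gamma$ of the derivation, $\bigvee_{\gamma\in\Gamma}\ap\gamma_l$ is valid for all large $l$. For the axioms, weakening, the Boolean rules, $(\mu)$ and $(\mathrm{Cut})$, this follows from the first two observations. For $(\mathrm{Ind})$, the claim for the premise says that $\beta$ is a postfixpoint of $\ap\alpha_l$ in $\mathbb B_l$, so $\beta\models\ap{\nu x.\alpha}_l$. For $(\mathrm{Mod})$, the claim for the premise implies that
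\[
\bigvee_{\gamma\in\Gamma}\Diamond\ap\gamma_l\ \lor\ \Box\ap\psi_l
\]
is valid. Each $\Diamond\ap\gamma_l$ belongs to $\mathbb B_{l+1}$ and entails $\Diamond\ap\gamma_{l+1}$, so it entails $\ap{\Diamond\gamma}_{l+1}$. The box is treated in the same way. This proves the claim for the conclusion at level $l+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariants}]
If $\top\toc C$, then Theorem~\ref{thm:main}(2),(3) gives $\top\Rightarrow_kC$ with $k\le2^{n^{O(1)}}$. Lemmas~\ref{lem:types}(2) and~\ref{lem:derivations}(1) yield a derivation with invariants of modal depth at most $k+1$. The converse follows from Lemmas~\ref{lem:derivations}(2) and~\ref{lem:types}(1). The complexity statement is then Theorem~\ref{thm:main}(4).
\end{proof}

\begin{corollary}[Finding a modal invariant]
Let $\gamma$ and $\alpha(x)$ be fixpoint-free, where $x$ does not occur in $\gamma$ and occurs in $\alpha$ only positively and under modalities. It is decidable in exponential time whether some fixpoint-free $\beta$ satisfies $\gamma\models\beta$ and $\beta\models\alpha(\beta)$.
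\end{corollary}

\begin{proof}
Put $C=\dual\gamma\lor\nu x.\alpha$. If $\beta$ exists, then $(\mathrm{Ind})$, $(\mathrm{Cut})$ and $(\lor)$ derive $C$ in $\Koz_0$. Conversely, if $C$ is derivable, then $\ap C_l\equiv\top$ for all large $l$. For such $l$, the formula $\beta=\ap{\nu x.\alpha}_l$ satisfies $\gamma\models\beta$ and $\beta\equiv\ap\alpha_l^{x\mapsto\beta}\models\alpha(\beta)$. So Theorem~\ref{thm:invariants} decides the question.
\end{proof}

\section{Concluding remarks}

Allowing the transport behind tableau consequence to wait produces two strictly larger relations. For guarded formulas, both have the same complexity as semantic consequence. We leave two questions open.
\begin{enumerate}
\item \emph{Axiomatisation.} Theorem~\ref{thm:invariants} gives a calculus for $\top\toc C$. We have none for $B\toc C$ with arbitrary $B$. The constructive systems of~\cite{ALM25} are a natural starting point.
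\item \emph{Promises without witnesses.} Our monitor is deterministic because the input includes a strategy for $B$. If the input is only a model promised to satisfy $B$, its subtrees can no longer be replaced independently, and the proof of Theorem~\ref{thm:builder} does not apply. We do not know whether continuous transport is decidable in that setting.
\end{enumerate}

\end{document}
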